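# ON THE OPTIMAL COMPLEXITY OF FINITE GENERATION WITH PRICING AND SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual steepest descent algorithm for extended linear-quadratic programming combines exact responses in both variables. Its linear rate deteriorates as the coupling between them grows. We determine what can be achieved when only one response is exact. Columns are supplied by an exact pricing oracle. Rows are supplied by a separation oracle, which may return any violated row and can be consulted only at convex combinations of the columns already generated. For systems of rank at most $d$ with entries in $[-1,1]$, we give a deterministic algorithm that finds an accepted combination or certifies that none has slack $\varepsilon$. It uses $O(d^2\log(2d/\varepsilon))$ pricing calls and $O(d\log(2d/\varepsilon))$ separation calls. For $d\ge3$ and $\varepsilon\le cd^{-7}$, with $c$ an absolute constant, both counts are optimal up to constant factors, even among randomized methods that choose their columns freely. The same hard instances can be solved to accuracy $\varepsilon$ with $O(d\log(1/\varepsilon))$ calls if both oracles accept unrestricted queries. All bounds count oracle calls, not arithmetic operations.

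**Keywords.** Extended linear-quadratic programming, column and row generation, cutting planes, oracle complexity, linear convergence.

## 1. Introduction.

Extended linear-quadratic programming concerns the Lagrangian
$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru \tag{1.1}$$
on a product $U\times V$ of polyhedra, where $P$ and $Q$ are positive semidefinite. One minimizes $f(u)=\sup_{v\in V}L(u,v)$ and maximizes $g(v)=\inf_{u\in U}L(u,v)$. The primal-dual steepest descent algorithm [1, 2] is built on the responses
$$F(u)=\operatorname*{argmax}_{v\in V}L(u,v),\qquad G(v)=\operatorname*{argmin}_{u\in U}L(u,v).$$
For positive definite $P$ and $Q$, Zhu [1] proved that it reduces the duality gap by a factor $\varepsilon$ in $O((1+\gamma^2)\log(1/\varepsilon))$ iterations, where $\gamma=\|Q^{-1/2}RP^{-1/2}\|$.

That algorithm evaluates $F$ and $G$ only at convex combinations of its starting points and earlier responses. Working with such combinations is also the basis of the finite generation algorithm [3], Dantzig–Wolfe decomposition [4], and the double oracle algorithm [5]. It keeps the iterates feasible without an explicit description of the feasible sets.

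The result in [1] needs both responses to be exact and $\gamma$ to be finite. When column generation is combined with cut generation, neither condition need hold: the problem may be linear, and a separation routine need only find some violated constraint. We ask whether global linear convergence survives, and at what best rate.

Let $U$ and $V$ now be arbitrary sets, whose elements we call *rows* and *columns*. Let $A:U\times V\to[-1,1]$ have rank at most $d\ge1$. This means that $A(u,v)=\alpha(u)\cdot\beta(v)$ for some maps $\alpha,\beta$ into $\mathbb R^d$, which need not be known. A *weight vector* is a finitely supported real function on $U$ or $V$, and $|\lambda|$ denotes its $\ell_1$-norm. A *mixture* is a weight vector $y\ge0$ on $V$ with $|y|=1$. We extend $A$ bilinearly and put
$$h(\lambda)=\max_{v\in V}A(\lambda,v)\qquad(\lambda\ge0),$$
assuming that the maximum is attained.

A method starts with one column. It can evaluate $A$ on the rows and columns generated so far, and it obtains more of them from two oracles.

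* **Pricing.** Given $\lambda\ge0$ supported on generated rows, the oracle returns a column attaining $h(\lambda)$.
* **Separation.** Given a mixture $y$ of generated columns, the oracle either accepts $y$ or returns some row $u$ with $A(u,y)\le0$.

For $0<\varepsilon\le1$, the problem is to

$(\mathcal G_\varepsilon)$  find an accepted mixture, or find $\lambda\ge0$ with $h(\lambda)<\varepsilon|\lambda|$.

Such a $\lambda$ certifies that no mixture has $A(u,y)\ge\varepsilon$ for all rows $u$.

**Theorem 1.1 (optimal complexity).** *Problem $(\mathcal G_\varepsilon)$ can be solved deterministically with $O(d^2\log(2d/\varepsilon))$ pricing calls and $O(d\log(2d/\varepsilon))$ separation calls. There is an absolute constant $c>0$ such that, for $d\ge3$ and $\varepsilon\le cd^{-7}$, every randomized method with success probability at least $1/2$ needs $\Omega(d^2\log(1/\varepsilon))$ pricing calls and $\Omega(d\log(1/\varepsilon))$ separation calls in the worst case.*

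The double oracle algorithm, which solves the restricted problem and adds the responses, can take exponentially many iterations [6]. Assos et al. [7] treat related oracle models without a rank assumption, with bounds exponential in combinatorial dimensions. With coordinates and unrestricted queries, polynomial bounds follow from the equivalence of optimization and separation [8]. Counts nearly linear in $d$ then follow from optimal cutting plane methods and their certificates [9–12].

The closest work is [13]. It minimizes a convex function using a linear optimization oracle and first-order queries confined to the feasible set. Its first-order count is linear in $d$ up to logarithms. Its linear optimization count is quadratic in $d$ and logarithmic in the accuracy, with an additional factor $\log(2d)$. Like our analysis, it controls how a change of center affects an inner search. Our upper bound has no such additional factor, needs no coordinates, and prices only nonnegative combinations of generated rows.

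The lower bound on separation calls is of a classical kind [14]. The quadratic lower bound on columns is, to our knowledge, new. It exploits the freedom of the separation oracle, and we make no optimality claim for oracles that always return a most violated row.

Section 2 presents the algorithm. Section 3 proves the upper bounds and applies them to (1.1) and to constrained convex minimization. Section 4 proves the lower bounds and discusses other query schemes.

## 2. The Exchange and Search Algorithm.

The algorithm keeps a weight vector $\lambda\ge0$ on the rows and increases a concave function $H(\lambda)-h(\lambda)$. Roughly, $H$ is the logarithm of the volume over which the combined row can be moved while the weights stay nonnegative. Its definition is a regularized form of Lewis's extremal problem [15]. Lewis weights have been used in linear programming by Lee and Sidford [16], and determinants serve as cutting plane potentials in [9, 17].

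Fix the constants
$$r=2^{-5},\qquad\delta=2r^2,\qquad\kappa=2^{10},\qquad n=d+1.$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_u$ for the unit weight on $u$. Constants implicit in $O(\cdot)$ are absolute.

For a finite set $Y$ of columns, let $m=1+|Y|$ and
$$a_Y(u)=\kappa\bigl(1,\,(A(u,v))_{v\in Y}\bigr)\in\mathbb R^m.$$
These vectors span a space of dimension at most $n$. Extend $a_Y$ linearly and put $\|\omega\|_Y=\|a_Y(\omega)\|$. This seminorm increases with $Y$, and
$$\Bigl|\sum_u\omega_u\Bigr|\le\|\omega\|_Y/\kappa,\qquad|A(\omega,v)|\le\|\omega\|_Y/\kappa\quad(v\in Y). \tag{2.1}$$
For $\lambda\ge0$ and invertible $m\times m$ matrices $B$, define
$$\Psi_Y(B;\lambda)=\sum_u\lambda_u\|Ba_Y(u)\|+\tfrac12\bigl(\|B\|_F^2-m\bigr)-\log|\det B|,\qquad H_Y(\lambda)=\min_B\Psi_Y(B;\lambda).$$
The sum of the last two terms is nonnegative and has compact sublevel sets, so the minimum exists. The function $H_Y$ is concave and upper semicontinuous, and $H_Y(0)=0$.

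Given $(\lambda,Y)$, choose a minimizer $B$ and put
$$s_u=\|Ba_Y(u)\|>0,\qquad w_u=Ba_Y(u)/s_u,\qquad\zeta(\xi)_u=\lambda_u\,w_u\cdot\xi\quad(u\in U,\ \xi\in\mathbb R^m). \tag{2.2}$$

**Proposition 2.1 (properties of $H$).**

(a) $\sum_u\lambda_us_uw_uw_u^T+BB^T=I$.

(b) *Let $\mu\ge0$ and $E=\sum_u(\mu_u-\lambda_u)s_uw_uw_u^T$. Then $H_Y(\mu)\le H_Y(\lambda)+s\cdot(\mu-\lambda)$. If $\|E\|_F\le\frac12$, then also*
$$H_Y(\mu)\ge H_Y(\lambda)+s\cdot(\mu-\lambda)-\|E\|_F^2.$$

(c) *If $\Psi_Y(\tilde B;\lambda)\le H_Y(\lambda)+t$, then $e^{-1-t}\|Bx\|\le\|\tilde Bx\|\le e^{1+t}\|Bx\|$ for all $x$.*

(d) *Let $Y\subset Y'$, and let $B'$ be a minimizer for $(\lambda,Y')$. Then $t:=H_{Y'}(\lambda)-H_Y(\lambda)\ge0$, and $\|Ba_Y(\omega)\|\le e^{1+t}\|B'a_{Y'}(\omega)\|$ for all $\omega$.*

*Proof.* Part (a) follows by differentiating $\Psi_Y((I+tS)B;\lambda)$ at $t=0$ for arbitrary matrices $S$.

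Write any invertible $\tilde B$ as $OSB$, with $O$ orthogonal and $S$ symmetric positive definite. We have
$$\|Sw_u\|\ge w_u\cdot Sw_u,\qquad\tfrac12\|SB\|_F^2\ge\operatorname{tr}(SBB^T)-\tfrac12\|B\|_F^2.$$
Together with (a) and its trace, these give
$$\Psi_Y(\tilde B;\mu)\ge H_Y(\lambda)+\operatorname{tr}(S(I+E))-\log\det S-m. \tag{2.3}$$
Minimizing over $S$ yields $H_Y(\mu)\ge H_Y(\lambda)+\log\det(I+E)$. Since $\operatorname{tr}E=s\cdot(\mu-\lambda)$ and $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, the lower bound in (b) follows. The upper bound is $H_Y(\mu)\le\Psi_Y(B;\mu)$.

For (c), take $\mu=\lambda$ in (2.3). Each eigenvalue $\sigma$ of $S$ satisfies $\sigma-1-\log\sigma\le t$. Hence $|\log\sigma|\le\sigma-\log\sigma\le1+t$.

For (d), list the coordinates of $a_Y$ first. Multiplying $B'$ on the left by an orthogonal matrix, we may assume that it is lower triangular. Its leading $m\times m$ block $\tilde B$ satisfies $\|\tilde Ba_Y(\omega)\|\le\|B'a_{Y'}(\omega)\|$ and $\Psi_Y(\tilde B;\lambda)\le\Psi_{Y'}(B';\lambda)$. Thus $t\ge0$, and (c) applies. ∎

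**Proposition 2.2 (local reweighting).**

(a) *We have $|\zeta(\xi)|\le|\lambda|\,\|\xi\|$ and $\|Ba_Y(\zeta(\xi))\|\le\|\xi\|$. If $\xi=Ba_Y(\omega)$, then $\|\omega-\zeta(\xi)\|_Y\le\|\xi\|$.*

(b) *If $u\in U$, $\theta\ge0$ and $\|\xi\|+\theta\le\frac12$, then $\mu=\lambda+\zeta(\xi)+(\theta/s_u)\mathbf 1_u$ is nonnegative, and*
$$H_Y(\mu)\ge H_Y(\lambda)+s\cdot\zeta(\xi)+\theta-(\|\xi\|+\theta)^2.$$

*Proof.* Proposition 2.1(a) gives $\|B\|\le1$ and
$$a_Y(\zeta(\xi))=B^{-1}(I-BB^T)\xi=B^{-1}\xi-B^T\xi.$$
Together with $|\zeta(\xi)_u|\le\lambda_u\|\xi\|$, this proves (a) and the nonnegativity in (b). For any matrix $S$, the Cauchy–Schwarz inequality and Proposition 2.1(a) give
$$\sum_u\lambda_us_u(w_u\cdot\xi)(w_u\cdot Sw_u)\le\|\xi\|\,\|S\|_F.$$
The matrix $E$ belonging to $\mu$ therefore has $\|E\|_F\le\|\xi\|+\theta$. Apply Proposition 2.1(b). ∎

**Exchange and Search Algorithm.** Every returned row and column is stored. The algorithm stops as soon as a mixture is accepted or a priced vector $\mu$ satisfies $h(\mu)<\varepsilon|\mu|$.

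**Step 0 (initialization).** Call the separation oracle at the starting column. Set $\lambda:=0$. Then repeat the following *cycle*, in which $X$ and $Y$ are the sets of rows and columns known at the start of the cycle.

**Step 1 (exchange).** Let $\mu$ maximize $H_Y$ over $\{\mu\in\mathbb R_+^X:\|\mu-\lambda\|_Y\le1\}$. If $H_Y(\mu)<H_Y(\lambda)+r/4$, go to Step 2. Otherwise price $\mu$, replace $\lambda$ by $\mu$ if $h(\mu)\le h(\lambda)+r/8$, and end the cycle in either case.

**Step 2 (search).** Fix the data (2.2) for $(\lambda,Y)$. Let $\mathcal B$ be the closed ball of radius $r$ about $0$ in $\operatorname{span}\{w_u:u\in X\}$. For finite $Z\supset Y$, define the convex function
$$\rho_Z(\xi)=\max_{v\in Z}A(\lambda+\zeta(\xi),v)-h(\lambda)-s\cdot\zeta(\xi).$$
Let $Z$ be the current set of columns, which grows with the calls. While $\min_{\mathcal B}\rho_Z<-2\delta$, take the centroid $\xi$ of
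$$K_Z=\{\xi\in\mathcal B:\rho_Z(\xi)\le-\delta\}$$
and price $\lambda+\zeta(\xi)$. If
$$h(\lambda+\zeta(\xi))\le h(\lambda)+s\cdot\zeta(\xi)-\delta, \tag{2.4}$$
replace $\lambda$ by $\lambda+\zeta(\xi)$ and end the cycle. If the loop ends without (2.4) occurring, go to Step 3.

**Step 3 (separation).** Choose a mixture $y$ on $Z$ such that
$$A(\zeta(\xi),y)-s\cdot\zeta(\xi)\le2\delta\qquad\text{whenever }\|\xi\|\le r. \tag{2.5}$$
Call the separation oracle at $y$, and end the cycle.

The set in Step 1 is compact by (2.1), and $K_Z$ has interior in the span of $\mathcal B$ whenever its centroid is needed. The algorithm does not use $d$, and it uses $\varepsilon$ only in the stopping test. We call a cycle an *exchange cycle* if it ends in Step 1, and a *search cycle* otherwise.

The next lemma describes the feedback between the two oracles. An unsuccessful search produces a mixture for which any violated row can profitably replace some of the old rows.

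**Lemma 2.3.** *A mixture satisfying (2.5) exists in Step 3. If the oracle returns $u$, there is a vector $\mu\ge0$ on $X\cup\{u\}$ with*
$$\|\mu-\lambda\|_Y\le r,\qquad H_Y(\mu)\ge H_Y(\lambda)+\tfrac34r-\|\mu-\lambda\|_Z/\kappa.$$

*Proof.* Since $\min_{\mathcal B}\rho_Z\ge-2\delta$, the minimax theorem gives a mixture $y$ on $Z$ with
$$A(\lambda+\zeta(\xi),y)-h(\lambda)-s\cdot\zeta(\xi)\ge-2\delta\qquad(\xi\in\mathcal B).$$
Use $A(\lambda,y)\le h(\lambda)$ and replace $\xi$ by $-\xi$. This proves (2.5) on $\mathcal B$. It extends to all $\|\xi\|\le r$, because projecting $\xi$ onto the span of $\mathcal B$ does not change $\zeta(\xi)$.

Put $\xi=-rw_u$ and $\mu=\lambda+\zeta(\xi)+(r/s_u)\mathbf 1_u$. Proposition 2.2(a), with $\omega=(r/s_u)\mathbf 1_u$, gives $\|\mu-\lambda\|_Y\le r$. Since $A(u,y)\le0$, (2.5) and (2.1) give
$$s\cdot\zeta(\xi)\ge A(\mu-\lambda,y)-2\delta\ge-\|\mu-\lambda\|_Z/\kappa-4r^2.$$
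Apply Proposition 2.2(b) with $\theta=r$, and note that $8r^2=r/4$. ∎

## 3. Global Linear Convergence of the Algorithm.

**Theorem 3.1 (upper bounds).** *Let $A:U\times V\to[-1,1]$ have rank at most $d$, and let $0<\varepsilon\le1$. The algorithm solves $(\mathcal G_\varepsilon)$ with $O(d^2\log(2d/\varepsilon))$ pricing calls and $O(d\log(2d/\varepsilon))$ separation calls.*

We first bound the number of cycles. We then show that the amortized cost of a cycle is $O(d)$ calls, although a single search may take many more.

Suppose that the algorithm makes at least $N$ calls, and consider only the first $N$. Put $\ell=\log(2dN/\varepsilon)$. All sets below refer to this part of the run, so $m\le N+2$.

Our first potential is $J=H_Y(\lambda)-h(\lambda)$. Regard a cycle as first changing $\lambda$ and then enlarging $Y$. An adopted exchange raises $J$ by at least $r/8$. A step satisfying (2.4) raises it by at least $\delta-r^2=r^2$, by Proposition 2.2(b). Enlarging $Y$ cannot lower it. Hence $J$ is nondecreasing, and it starts at $0$.

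For an upper bound, let $B$ be multiplication by $\varepsilon/(2\kappa\sqrt{N+2})$ on the span of the vectors $a_Y(u)$, and the identity on its orthogonal complement. Every iterate has $h(\lambda)\ge\varepsilon|\lambda|$, since it is zero or was priced without causing a stop. Therefore
$$0\le J\le J_*-\tfrac12\varepsilon|\lambda|,\qquad J_*:=n\log\bigl(2\kappa\sqrt{N+2}/\varepsilon\bigr). \tag{3.1}$$

Put $\Lambda=1+2J_*/\varepsilon$ and $\eta=r/(2\Lambda)$. By (3.1) and (2.1), every iterate has $\ell_1$-norm at most $\Lambda$, as does every $\mu\ge0$ with $\|\mu-\lambda\|_Y\le1$. For any two such vectors $\mu,\mu'$, and any $\xi$,
$$\eta|\mu-\mu'|\le r,\qquad\eta|\zeta(\xi)|\le\|\xi\|. \tag{3.2}$$

The second potential measures how much new columns change the seminorm. View $a_Y$ as a matrix acting on weights supported on all rows generated in the $N$ calls, and put
$$\Gamma(Y)=\tfrac12\log\det\bigl(I+\eta^{-2}a_Y^Ta_Y\bigr).$$
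The matrix $a_Y$ has rank at most $n$ and entries bounded by $\kappa$, so $0\le\Gamma(Y)=O(n\ell)$. If $Y\subset Y'$, all eigenvalues of $\eta^2I+a_{Y'}^Ta_{Y'}$ relative to $\eta^2I+a_Y^Ta_Y$ are at least $1$. The largest is at most their product. Thus, for weights on these rows,
$$\|\omega\|_{Y'}\le e^{\Gamma(Y')-\Gamma(Y)}\bigl(\|\omega\|_Y+\eta|\omega|\bigr). \tag{3.3}$$
The sum $\Theta=J+\Gamma(Y)$ is nonnegative, nondecreasing, and $O(n\ell)$.

**Lemma 3.2 (number of cycles).** *There are $O(n\ell)$ cycles.*

*Proof.* It suffices to show that any two consecutive completed cycles raise $\Theta$ by at least $r^2$. A single cycle does so if (2.4) occurs or if $\Gamma$ rises by at least $\log2$. Consider any other cycle, and let $Z$ be its final set of columns.

In an exchange cycle, (3.2) and (3.3) give $\|\mu-\lambda\|_Z\le4$. The returned column $v$ belongs to $Z$, so
$$h(\mu)=A(\mu,v)\le h(\lambda)+4/\kappa=h(\lambda)+r/8.$$
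The exchange is therefore adopted. Hence every completed exchange cycle raises $\Theta$ by at least $r^2$.

If the cycle ends in Step 3, take $\mu$ from Lemma 2.3. By (3.2) and (3.3), $\|\mu-\lambda\|_Z\le4r\le1$, and consequently
$$H_Z(\mu)\ge H_Y(\mu)\ge H_Y(\lambda)+r/2.$$
If $H_Z(\lambda)\ge H_Y(\lambda)+r/4$, then $J$ has risen by at least $r/4$. Otherwise $\mu$ shows that the next cycle is an exchange cycle. ∎

For a bounded set $S$ and a seminorm $\nu$ on a space of dimension at most $n$, let $\operatorname{pack}(S,\nu,t)$ be the largest number of points of $S$ at mutual distances greater than $t$. A maximal $t'$-separated set gives a covering by balls of radius $t'$. Comparing volumes modulo the kernel of $\nu$ yields
$$\operatorname{pack}(S,\nu,t)\le(3t'/t)^n\operatorname{pack}(S,\nu,t')\qquad(0<t\le t'). \tag{3.4}$$

For a search cycle starting at $(\lambda,Y)$, and for $Z\supset Y$, define
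$$\nu(\xi)=\|\zeta(\xi)\|_Y,\qquad W_Z=\{\xi\in\mathcal B:\rho_Z(\xi)\le\delta\},\qquad\Pi(Z)=\log\operatorname{pack}(W_Z,\nu,1).$$
Since $\rho_Z(0)\le0$, the set $W_Z$ is nonempty and $\Pi(Z)\ge0$. The next two lemmas show that pricing reduces $\Pi$, and that little of this reduction is lost before the next search.

We use Grünbaum's theorem [18]: each closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Lemma 3.3 (cost of a search).** *Suppose that a search cycle has made $k$ pricing calls, after which the set of columns is $Z$. Then*
$$k=O\Bigl(n\bigl(1+\Gamma(Z)-\Gamma(Y)\bigr)+\Pi(Y)-\Pi(Z)\Bigr).$$

*Proof.* Assume $k\ge1$, and let $Z^-$ be the set of columns before the last call. In each of the first $k-1$ calls (2.4) fails, so the returned column excludes the centroid from the new localization set. Grünbaum's theorem gives
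$$\operatorname{vol}K_{Z^-}\le(1-1/e)^{k-1}\operatorname{vol}K_Y.$$
Some $\xi^\circ\in\mathcal B$ has $\rho_{Z^-}(\xi^\circ)<-2\delta$, so $K_{Z^-}\supset\frac23\xi^\circ+\frac13W_Z$. Since $K_Y\subset W_Y$, we obtain
$$\operatorname{vol}W_Z\le3^n(1-1/e)^{k-1}\operatorname{vol}W_Y. \tag{3.5}$$

Let $\mathcal N=\{\xi\in\mathcal B:\nu(\xi)\le1\}$. The translates of $2\mathcal N$ by a maximal $1$-separated subset of $W_Y$ cover $W_Y$. Hence
$$\operatorname{vol}W_Y\le2^ne^{\Pi(Y)}\operatorname{vol}\mathcal N. \tag{3.6}$$

Put $D=e^{\Gamma(Z)-\Gamma(Y)}$, and let $\xi'\in\mathcal N$. Both vectors $\lambda\pm\zeta(\xi')$ were admissible in Step 1, where no exchange was attempted. Proposition 2.2(b) therefore gives $|s\cdot\zeta(\xi')|\le r/4+r^2$. Also $\|\zeta(\xi')\|_Z\le2D$ by (3.2) and (3.3). For $\xi\in W_Z$ it follows that
$$\rho_Z(\xi+\xi')\le\delta+2D/\kappa+r/4+r^2\le D.$$
Convexity and $\rho_Z(0)\le0$ imply $(\delta/D)(W_Z+\mathcal N)\subset W_Z$. The translates of $\frac12\mathcal N$ by a $1$-separated subset of $W_Z$ are disjoint, so
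$$e^{\Pi(Z)}\operatorname{vol}\mathcal N\le(2D/\delta)^n\operatorname{vol}W_Z. \tag{3.7}$$
Combine (3.5)–(3.7) and take logarithms. ∎

**Lemma 3.4 (consecutive searches).** *Consider a search cycle starting at $(\lambda,Y)$ and ending with columns $Z$. Suppose that the next search cycle starts $k\ge1$ cycles later, and mark its data by primes. Let $\Delta$ be the increase of $\Theta$ between the two starts. Then*
$$\Pi'(Y')\le\Pi(Z)+O\bigl(n(k+\Delta)\bigr).$$

*Proof.* We construct an affine map from $W'_{Y'}$ into $W_Z$ that keeps distant points apart.

*Comparison of the matrices.* We claim that
$$\|Ba_Y(\omega)\|\le e^{3k+\Delta}\|B'a_{Y'}(\omega)\|\qquad\text{for all }\omega. \tag{3.8}$$
Follow the changes of weights and columns one at a time. In this paragraph only, $(\lambda,Y)$ is the state before the change under consideration. For a change of weights from $\lambda$ to $\mu$, write $B^\mu,s^\mu$ for the new data.

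* An enlargement of $Y$ that raises $J$ by $t$ costs a factor at most $e^{1+t}$, by Proposition 2.1(d).
* A search step has $\Psi_Y(B;\mu)-H_Y(\mu)\le r^2$, by Proposition 2.2(b). It costs at most $e^2$, by Proposition 2.1(c) applied at $\mu$.
* In an adopted exchange, $\mu$ maximizes $H_Y$ on the segment $[\lambda,\mu]$. The lower bound in Proposition 2.1(b), applied at $\mu$, implies $s^\mu\cdot(\lambda-\mu)\le0$. If $J$ rises by $t$, then
$$\Psi_Y(B^\mu;\lambda)-H_Y(\lambda)\le H_Y(\mu)-H_Y(\lambda)\le t+r/8.$$
By Proposition 2.1(c), the cost is at most $e^{2+t}$.

Multiplying these factors proves (3.8).

*Construction of the map.* Put $M=e^{3k+2\Delta}$. Let $\lambda_1=\lambda+\zeta(\xi_0)$ be the weights at the end of the first cycle, with $\xi_0=0$ if it ended in Step 3. All intervening cycles are exchange cycles. Hence $\|\lambda'-\lambda_1\|_Y\le k$ and $h(\lambda')\le h(\lambda_1)+k$. Using (3.2), (3.3) and the monotonicity of $J$, we obtain
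$$\|\lambda'-\lambda_1\|_{Y'}\le M,\qquad h(\lambda')-h(\lambda_1)\le M,\qquad H_{Y'}(\lambda')-H_Y(\lambda_1)\le k+\Delta\le M. \tag{3.9}$$

For $\xi'\in\mathcal B'$, let $T\xi'$ be the orthogonal projection of $Ba_Y(\zeta'(\xi'))$ onto the span of $\mathcal B$. Put $\omega=\zeta'(\xi')-\zeta(T\xi')$. By (3.8) and Proposition 2.2(a), both $\|T\xi'\|$ and $\|\omega\|_Y$ are at most $e^{3k+\Delta}r$. Then (3.2) and (3.3) give
$$\|T\xi'\|\le Mr,\qquad\|\omega\|_{Y'}\le3Mr\le M. \tag{3.10}$$

*Comparison of the linear terms.* No exchange was attempted at $(\lambda',Y')$. By concavity,
$$H_{Y'}(\mu)\le H_{Y'}(\lambda')+1+\|\mu-\lambda'\|_{Y'}\qquad(\mu\in\mathbb R_+^{X'}). \tag{3.11}$$
Consider the nonnegative vectors
$$\mu_1=\lambda+\zeta(\xi_0-T\xi'/M),\qquad\mu_2=\lambda'+\zeta'(\xi'/M).$$
Their midpoint is $\lambda'+\frac12(\lambda_1-\lambda')+\omega/(2M)$, which lies within $M$ of $\lambda'$ in $\|\cdot\|_{Y'}$. Concavity and (3.11) give
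$$H_{Y'}(\mu_1)+H_{Y'}(\mu_2)\le2H_{Y'}(\lambda')+4M.$$
On the other hand, $H_{Y'}\ge H_Y$ and $H_Y(\lambda)+s\cdot\zeta(\xi_0)\ge H_Y(\lambda_1)$. Proposition 2.2(b) and (3.9) therefore yield
$$H_{Y'}(\mu_1)\ge H_{Y'}(\lambda')-M-s\cdot\zeta(T\xi')/M-4r^2,$$
$$H_{Y'}(\mu_2)\ge H_{Y'}(\lambda')+s'\cdot\zeta'(\xi')/M-r^2.$$
It follows that
$$s'\cdot\zeta'(\xi')-s\cdot\zeta(T\xi')\le6M^2. \tag{3.12}$$

*Comparison of the packings.* Let $\xi'\in W'_{Y'}$. We have $Z\subset Y'$ and $h(\lambda_1)\le h(\lambda)+s\cdot\zeta(\xi_0)$. Thus (2.1), (3.9), (3.10) and (3.12) imply
$$\rho_Z(\xi_0+T\xi')\le\rho'_{Y'}(\xi')+2M/\kappa+M+6M^2\le9M^2.$$
With $t=\delta/(9M^2)$, the map $\xi'\mapsto t(\xi_0+T\xi')$ therefore takes $W'_{Y'}$ into $W_Z$.

If two points of $W'_{Y'}$ satisfy $\nu'(\xi'_1-\xi'_2)>4M^2$, then (3.10), (3.3) and (3.2) give
$$\nu(T\xi'_1-T\xi'_2)\ge\|\zeta'(\xi'_1-\xi'_2)\|_Y-2M\ge\nu'(\xi'_1-\xi'_2)/M-2r-2M>1.$$
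Hence $\operatorname{pack}(W'_{Y'},\nu',4M^2)\le\operatorname{pack}(W_Z,\nu,t)$. Two applications of (3.4) yield
$$\Pi'(Y')\le\Pi(Z)+n\log(36M^2/t),$$
which proves the lemma. ∎

*Proof of Theorem 3.1.* In the first search cycle, $\nu\le\kappa\Lambda\sqrt{N+2}$ on $\mathcal B$, so $\Pi(Y)=O(n\ell)$. Sum Lemma 3.3 over all search cycles, including a possibly unfinished last one. By Lemma 3.4, the terms involving $\Pi$ telescope, up to errors $O(n(k+\Delta))$.

The number of cycles and the total increase of $\Theta$ are both $O(n\ell)$. The searches thus make $O(n^2\ell)$ calls altogether. Each cycle makes at most one other call. Consequently
$$N=O\bigl(d^2\log(2dN/\varepsilon)\bigr),$$
which forces $N=O(d^2\log(2d/\varepsilon))$. The algorithm therefore stops within this number of calls. For the whole run we then have $\ell=O(\log(2d/\varepsilon))$, and Lemma 3.2 bounds the separation calls. ∎

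We give two applications. In the first, $G$ is replaced by a test at one fixed level, and $\gamma$ plays no role.

**Corollary 3.5 (extended linear-quadratic programming).** *In (1.1), let $U,V$ be nonempty polytopes and let $P,Q$ be positive semidefinite. Fix $\tau$ and $M>0$ with $|L-\tau|\le M$ on $U\times V$, and put $d=\operatorname{rank}R+2$. Suppose that we have a point of $V$, a selection of $F$, and a test that, for $v\in V$, confirms $g(v)\ge\tau$ or returns some $u\in U$ with $L(u,v)<\tau$.*

*For $0<\varepsilon\le1$, one can find $v\in V$ with $g(v)\ge\tau$, or $u\in U$ with $f(u)<\tau+M\varepsilon$, using $O(d^2\log(2d/\varepsilon))$ evaluations of $F$ and $O(d\log(2d/\varepsilon))$ tests.*

*Proof.* The kernel $A=(L-\tau)/M$ has rank at most $d$. Price $\lambda$ by evaluating $F$ at its barycenter $\bar u$, and test a mixture $y$ at its barycenter $\bar v$. A returned row has $A(u,y)\le A(u,\bar v)<0$ by concavity. Convexity in $u$ gives $f(\bar u)\le\tau+Mh(\lambda)/|\lambda|$. Apply Theorem 3.1. ∎

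**Corollary 3.6 (constrained convex minimization).** *Let $V\subset\mathbb R^d$ be compact and convex, given by one point and an exact linear optimization oracle. Consider affine constraints $u(x)\ge0$, with $|u|\le1$ on $V$, given by an oracle that returns a violated constraint whenever one exists. Let $\phi$ be convex, with available values and subgradients on $V$ satisfying $|\phi'(x)\cdot(x-v)|\le1$ for $x,v\in V$. Suppose that $0<\varepsilon\le1$ and that*
$$V_\varepsilon=\{x\in V:u(x)\ge\varepsilon\text{ for all constraints }u\}$$
*is nonempty.*

*Then one can find $\hat x\in V$ satisfying all constraints, with $\phi(\hat x)\le\inf_{V_\varepsilon}\phi+\varepsilon$. This takes $O(d^2\log(2d/\varepsilon))$ linear optimizations and $O(d\log(2d/\varepsilon))$ separation and first-order queries, the latter two only at points of $V$.*

*Proof.* Use affine functions on $V$ as rows, so that the rank is at most $d+1$. At a mixture with barycenter $x$, return a violated constraint if there is one. Otherwise record $x$ and return the row $v\mapsto\phi'(x)\cdot(x-v)$.

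No mixture is accepted, so the algorithm ends with a certificate. At each $v\in V_\varepsilon$, some row of this certificate has value below $\varepsilon$. That row must come from a recorded point $x$, and then $\phi(x)<\phi(v)+\varepsilon$. Take the best recorded point. ∎

## 4. Lower Bounds and Other Query Schemes.

The lower bound is built from a sequence of constraints, each of which requires $\Omega(d)$ suitable columns before the next can be seen. The difficulty is to prevent reuse of old columns while spending only a bounded number of bits of precision per constraint on average. We do so by letting the precision of constraint $j$ depend on the power of $2$ dividing $j$.

**Theorem 4.1 (lower bounds).** *There is an absolute constant $c>0$ with the following property. For $d\ge3$ and $0<\varepsilon\le cd^{-7}$, there are a polytope $V\subset[0,1]^d$ and a distribution on finite ordered lists $U$ of affine functions, bounded in absolute value by $1$ on $[0,1]^d$, such that:*

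(a) *The kernel $A(u,v)=u(v)$ has rank at most $d$, and some point of $V$ gives every row a value at least $\varepsilon$.*

(b) *Let the separation oracle return the first negative row, and accept if there is none. Consider a randomized method that knows $V$ and the distribution, may generate any vertices of $V$, and learns about $U$ only by separation queries at mixtures of generated vertices. Suppose that it generates at most $N$ vertices, makes at most $N'$ queries, and with probability at least $1/2$ outputs a mixture of generated vertices at which every row is at least $-\varepsilon$. Then*
$$N\ge cd^2\log(1/\varepsilon),\qquad N'\ge cd\log(1/\varepsilon).$$

*Proof.* Put
$$D=\lfloor d/3\rfloor,\qquad K=\Bigl\lfloor\tfrac1{20}\log_2\frac1{2^{11}D^6\varepsilon}\Bigr\rfloor,\qquad T=DK.$$
Since $D^6\le\varepsilon^{-6/7}$, a sufficiently small $c$ ensures $K\ge8$ and $K=\Omega(\log(1/\varepsilon))$. For $1\le j\le T$, let $2^{k(j)}$ be the largest power of $2$ dividing $j$, and set
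$$q_j=4^{k(j)+1},\qquad\theta_j=2^{-k(j)-2}.$$

*The random intervals.* Keep $D$ intervals, each initially $[0,1]$. At stage $j$, take the longest one, with the smallest index $i(j)$ in case of a tie. Divide it into $q_j$ open cells of equal length, and choose one uniformly and independently of the earlier choices. Let $m_j$ be its center and $b_j$ its half-length. Replace interval $i(j)$ by
$$[m_j-\theta_jb_j,\ m_j+\theta_jb_j].$$
The indices $i(j)$ and all lengths are deterministic.

Stage $j$ shortens an interval by the factor $2^{-3k(j)-4}$. Since $\sum_{j\le T}k(j)\le T$, the numbers $3k(j)+4$ sum to at most $7T$. The longest interval therefore always has length at least $2^{-7K}$. Hence every interval that occurs has length at least
$$2^{-7K-4}T^{-3}\ge2^{-10K-4}D^{-3}.$$
In particular,
$$\theta_j^2b_j^2\ge2^{-20K-10}D^{-6}\ge2\varepsilon. \tag{4.1}$$

*The instance.* Let $\mathcal T$ be the finite set of all possible interval centers. Let $V$ be the product of $D$ copies of the polygon $\operatorname{conv}\{(t,t^2):t\in\mathcal T\}$ and the probability simplex in $\mathbb R^D$. Pad with zero coordinates if $3D<d$. A vertex is specified by $t_1,\dots,t_D\in\mathcal T$ and a vertex of the simplex.

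Write $(x_i,x'_i)$ for the polygon coordinates and $z_l$ for the simplex coordinates. The list $U$ starts with the *spreading rows*
$$\tfrac12\bigl(2/D-z_l\bigr)\qquad(1\le l\le D).$$
These are followed, in order, by the *stage rows*
$$u_j=\tfrac12\Bigl(\tfrac12\theta_jb_j^2-\bigl(x'_{i(j)}-2m_jx_{i(j)}+m_j^2\bigr)\Bigr)\qquad(1\le j\le T).$$
All rows are bounded in absolute value by $1$ on the cube. Since $\sum_lz_l=1$ on $V$, they agree there with linear functions, and the rank is at most $d$.

Take $t_i$ to be the center of the final $i$th interval, and take $z_l=1/D$. The spreading rows then equal $1/(2D)\ge\varepsilon$. Moreover $|t_{i(j)}-m_j|\le\theta_jb_j$ and $\theta_j\le\frac14$, so $u_j\ge\frac12\theta_j^2b_j^2\ge\varepsilon$. This proves (a).

*Each stage needs many columns.* Treat the output as one last query, in which rows are tested with tolerance $\varepsilon$. Every query examines the rows in order until one fails.

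For $1\le j\le T$, let $S(j)$ consist of the positive terms of the sequence that starts at $j$ and repeatedly deletes the lowest nonzero binary digit. Its members have distinct values of $k(\cdot)$, so
$$\sum_{a\in S(j)}\theta_a\le\tfrac12.$$
Call a vertex *$j$-good* if, for each $a\in S(j)$, its parameter $t_{i(a)}$ lies in the cell chosen at stage $a$.

If a mixture $y$ passes $u_a$, even with tolerance $\varepsilon$, then (4.1) implies
$$\sum_vy_v\bigl(t_{i(a)}(v)-m_a\bigr)^2\le\theta_ab_a^2. \tag{4.2}$$
It therefore puts weight at most $\theta_a$ outside the chosen cell. If it passes the spreading rows, no vertex has weight above $3/D$. A mixture passing all rows through $u_j$ thus has weight at least $\frac12$ on $j$-good vertices, and uses at least $D/6$ of them.

Let $N_j$ count the $j$-good vertices generated while at most $j$ stage rows had ever been examined. Consider the first query that passes $u_j$. Before that query, no later stage row had been examined. Success therefore implies
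$$\sum_{j=1}^TN_j\ge DT/6. \tag{4.3}$$

*Each column serves few stages.* Consider a vertex generated when exactly $t$ stage rows have been examined. Condition on the history, the method's random choices, and the first $t$ cell choices. The later cell indices are still independent and uniform.

For $j>t$, let $a$ be the smallest member of $S(j)$ exceeding $t$. Then $a-2^{k(a)}\le t$ and $j-a<2^{k(a)}$, so $q_a>(j-t)^2$. Whatever the choices before stage $a$, at most one of its $q_a$ cells contains the relevant parameter of the vertex. The vertex is thus $j$-good with conditional probability at most $(j-t)^{-2}$.

Its expected contribution to $\sum_jN_j$ is at most $1+\sum_{i\ge1}i^{-2}<3$. By (4.3) and Markov's inequality, the probability of success is at most $18N/(DT)$. Hence $N\ge D^2K/36$.

*The number of queries.* By (4.2), passing a stage row requires weight at least $\frac34$ in its chosen cell. A mixture thus passes a row examined for the first time with conditional probability at most $1/q_j\le\frac14$. The expected number of newly examined stage rows per query is at most $4/3$. Success requires all $T$ to be examined, so
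$$\frac12\le\frac{4(N'+1)}{3T}.$$
Therefore $N'\ge3DK/8-1\ge DK/4$. Decreasing $c$ if necessary completes the proof. ∎

*Proof of Theorem 1.1.* The upper bounds are Theorem 3.1. For the lower bounds, use the instances above, with the vertices of $V$ as columns and a fixed tie-breaking rule for pricing. A method that knows $V$ can simulate each pricing call by generating one vertex. By (a), no certificate exists, so a successful method must find an accepted mixture. Now apply (b). ∎

These instances are of the form (1.1), with $P=Q=0$ and with the convex hull of the rows as the primal set. Thus the counts in Corollary 3.5 are also optimal for generation methods, in the worst case and in the stated range of accuracy.

The restriction to generated mixtures is forced if a method knows $V$ only through its starting point and linear optimization, and must never query outside $V$. Indeed, the convex hull of the generated points is always consistent with the answers received. The next proposition shows that this restriction accounts for the extra factor $d$. Its proof is an instance of the certificate technique of [11], included for comparison.

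**Proposition 4.2 (unrestricted queries).** *Let $V\subset[0,1]^d$ be compact and convex, and let $0<\varepsilon\le1$. Let the rows be affine and bounded in absolute value by $1$ on the cube, and suppose that all are at least $\varepsilon$ at some $x^*\in V$. Suppose that exact separation is available everywhere on the cube, and that any linear function can be maximized over $V$. Then $O(d\log(2/\varepsilon))$ calls produce a mixture of generated columns at which every row is at least $-\varepsilon$.*

*Proof.* Apply the center of gravity method on $\mathcal D=[0,1]^d\times\{z\in\mathbb R^d:\|z\|_1\le1\}$. At the centroid $(x_t,z_t)$, call the separation oracle at $x_t$. If it returns $u_t$, put
$$\phi_t(x,z)=u_t(x)-u_t(x_t).$$
Otherwise let $v_t$ maximize $z_t\cdot v$ over $V$, and put
$$\phi_t(x,z)=z_t\cdot(v_t-x)+z\cdot(x_t-v_t).$$
In both cases $\phi_t$ is affine, vanishes at the centroid, and satisfies $|\phi_t|\le2$ on $\mathcal D$. Keep the part where $\phi_t\ge0$, and stop early if $\phi_t\equiv0$.

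If some point had $\phi_t\ge\varepsilon/4$ for all $t$, the retained set would contain a homothetic copy of $\mathcal D$ with ratio $\varepsilon/9$. Grünbaum's theorem excludes this after $O(d\log(2/\varepsilon))$ steps. The minimax theorem then gives convex weights $\alpha_t$ with $\sum_t\alpha_t\phi_t\le\varepsilon/4$ on $\mathcal D$.

Let $I$ be the set of steps at which $x_t$ was accepted. Taking $x=x^*$ and maximizing over $z$, we get
$$\varepsilon\sum_{t\notin I}\alpha_t+\Bigl\|\sum_{t\in I}\alpha_t(x_t-v_t)\Bigr\|_\infty\le\varepsilon/4.$$
The weighted means $\bar x,\bar v$ over $I$ therefore satisfy $\|\bar x-\bar v\|_\infty\le\varepsilon/3$. Every row is nonnegative at $\bar x$ and is $2$-Lipschitz in this norm, so it is at least $-\varepsilon$ at $\bar v$. ∎

One may also ask whether pricing could be weakened to a test. Suppose that it only had to return some column with $A(\lambda,v)\ge\varepsilon|\lambda|$, when one exists. Consider a rank-two version of the bigger-number game in [6]:
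$$A(j,i)=\frac{i-j+1/2}{T+1},\qquad i,j\in\{0,\dots,T\},\qquad\varepsilon=\frac1{2T+2}.$$
Start with column $0$. Pricing may always return the column whose index is the largest generated row index. Until column $T$ appears, separation may always return the row whose index is one above the largest generated column index. At least $T$ calls are then needed. Logarithmic dependence on the accuracy is thus lost when both oracles are merely tests.

Finally, the work between calls in Section 2 consists of convex programs and centroid computations on the generated data. We have treated these as exact. We have not analyzed their arithmetic cost or tested the algorithm numerically.
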